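\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,palatino}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Db}{\overline{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Which Sharpness Measures Imply Generalization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-aware objectives can be designed to minimize any function of the training loss Hessian, but it has been unclear which of these functions control the test error. We answer this question for ReLU networks with no assumption on the input distribution, the width, or the size of the weights. Given $n$ samples in dimension $d$, let $D=\log\det(I+n\nabla^2L)$, with negative eigenvalues discarded. We prove that every two-layer network can be pruned to $O(D)$ neurons at a cost of $O(D/n)$ in training loss. The test error of the pruned network is at most twice the original training loss plus $\widetilde O(d(1+D)/n)$, which is optimal up to logarithms. This leads to a classification: a monotone function of the Hessian spectrum guarantees a polynomial learning rate if and only if it controls $\sum_i\min\{\lambda_i,1\}^p$ for some $p<1$. The trace, the Frobenius norm and the top eigenvalue all fail. When a blockwise determinant is used as a regularizer, pruning is unnecessary: every local minimizer is already a narrow network, and global minimizers learn any $k$-neuron target from $\widetilde O(kd^2)$ noisy samples. Finally, we show that depth two is the limit, since at depth three the Hessian of an interpolator can depend on nothing but the class proportions.
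\end{abstract}

\section{Introduction}

The belief that flat minima generalize is one of the oldest explanations of why large neural networks work. In its original form it concerns volume. A wide minimum takes few bits to describe, and in a quadratic approximation the number of bits is a log-determinant of the Hessian \citep{mackay,hochreiter}. Later work has mostly measured sharpness by the top eigenvalue or the trace, which are the quantities reduced by Sharpness-Aware Minimization (SAM) \citep{foret,wena}. \citet{tahmasebi} showed that one is not restricted to these two: every continuous function of the Hessian has a corresponding sharpness-aware objective. They proposed the Frobenius norm (Frob-SAM) and the determinant (Det-SAM), and left open how to choose among all such measures.

The existing evidence on this choice is largely negative. For two-layer ReLU networks with biases, a network that merely memorizes the sample can have the least possible trace \citep{wenb} and a small top eigenvalue \citep{liangb}. Positive results for these networks either restrict the input distribution or include the norm or the number of the parameters. In the latter case it is hard to tell what flatness contributes, since norms and parameter counts give generalization bounds by themselves.

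We therefore ask: which functions of the Hessian imply generalization \emph{on their own}? One might expect that none does. The Hessian of a ReLU network is valid only until an activation pattern changes, which can happen arbitrarily close to the current parameters, so the quadratic approximation behind the volume argument has no uniform range of validity.

We show that for two-layer networks the log-determinant is nevertheless a valid bound, for a different reason: it counts neurons. Activation patterns are integer vectors, and linearly independent integer vectors have Gram determinant at least one. This lets a small Hessian determinant limit the number of independent patterns that a network uses, however large its weights are.

Our contributions are the following.
\begin{itemize}
\item We prove that a two-layer ReLU network can be pruned to a number of neurons proportional to the log-determinant of its Hessian (Theorem~\ref{thm:prune}). This holds at every regular parameter, including those where the Hessian is indefinite.
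\item We deduce a test error bound that involves only the training loss, the Hessian spectrum, $n$ and $d$ (Theorem~\ref{thm:gen}). An unpruned interpolating classifier obeys such a bound on the inputs where its Laplace predictive variance is small (Theorem~\ref{thm:laplace}).
\item We show that the bound is optimal up to logarithms, and we determine all monotone spectral measures that guarantee a polynomial rate (Theorem~\ref{thm:class}).
\item We prove that every local minimizer of a determinant-regularized loss is a narrow network (Theorem~\ref{thm:local}). In contrast, on spherical data every flattest interpolator for the Frobenius norm or the top eigenvalue memorizes, which can cost exponentially many samples (Theorem~\ref{thm:frob}).
\item We show that these guarantees cannot extend to depth three (Theorem~\ref{thm:deep}).
\end{itemize}

\section{Related Work}

\citet{dinh} showed that rescaling can make a generalizing minimum arbitrarily sharp, so one can only hope that flatness is sufficient for generalization. For the trace, sufficiency is known in low-rank recovery under random measurements \citep{ding}, for bias-free ReLU networks on well-spread inputs \citep{wusu,wenb}, and for Gaussian multi-index models with small noise \citep{vardhan}. For the top eigenvalue, \citet{qiao} treat one-dimensional inputs. \citet{lianga,liangb} obtain rates in higher dimension that depend on the geometry of the data, suffer from the curse of dimensionality, and disappear on the sphere. The memorizing network in our lower bounds is that of \citet{wenb}, and the failure of the trace and of the top eigenvalue is due to them and to \citet{liangb}.

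The log-determinant is the curvature term in the Occam factor of \citet{mackay}. \citet{maddox} report that the closely related effective dimension tracks the test error. PAC-Bayes bounds that exploit flatness \citep{dziugaite,yang} apply to a randomly perturbed network and include its distance to the center of a prior. More recently, \citet{kharel} study nonlinear least squares through the geometry of the learned features, and \citet{muta} obtain a local uniform bound for analytic models from singularity theory. We are not aware of an earlier distribution-free bound for ReLU networks of unlimited width and norm in terms of the Hessian spectrum alone.

Our proofs borrow several ideas. Bounding the error of a compressed network follows \citet{arora}, and \citet{suzuki} prune using the spectrum of the activations under constraints on the weights. We use volume sampling \citep{deshpande}, in the determinantal form of \citet{derezinski}, and Maurey's sampling argument \citep[see][]{barron}. Concave penalties are known to have sparse local minimizers: they have at most $n$ active coordinates in sparse Bayesian learning \citep{wipf}, and finite width in shallow networks \citep{pieper}. What we add to these tools is the integrality argument, which removes the norms and ties the number of neurons to the value of the determinant.

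\section{Background}

\subsection{Setting}

The sample $(x_i,y_i)_{i=1}^n$, with $n\ge2$, is drawn i.i.d.\ from a distribution $P$ on $\R^d\times[-1,1]$. For a predictor $g$, let
\[
L(g)=\frac1{2n}\sum_{i=1}^n(g(x_i)-y_i)^2,\qquad R(g)=\frac12\,\E(g(x)-y)^2 .
\]
We write $f^*(x)=\E[y\mid x]$, and $[g]$ for $g$ clipped to $[-1,1]$. A two-layer network of width $m$ is
\[
f_\theta(x)=\sum_{j=1}^m a_j(w_j\cdot x+b_j)_+,\qquad \theta=(a_j,w_j,b_j)_{j=1}^m,
\]
and its path norm is $\sum_j|a_j|\,\|(w_j,b_j)\|$. We put $L(\theta)=L(f_\theta)$ and call $\theta$ \emph{regular} if $w_j\cdot x_i+b_j\ne0$ for all $i,j$. The Hessian $H=\nabla^2L(\theta)$ then exists, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. An \emph{interpolator} is a regular $\theta$ with $L(\theta)=0$. At an interpolator, $nH=\sum_i\nabla_\theta f_\theta(x_i)\nabla_\theta f_\theta(x_i)^\top$.

Neuron $j$ has activation vector $h_j=((w_j\cdot x_i+b_j)_+)_i\in\R^n$ and pattern $s_j=(\one\{w_j\cdot x_i+b_j>0\})_i\in\{0,1\}^n$. With $\circ$ denoting the entrywise product, define
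\begin{equation}\label{eq:K}
K_a=\sum_jh_jh_j^\top,\qquad K_b=\sum_ja_j^2s_js_j^\top,\qquad K_w=K_b\circ(x_i\cdot x_{i'})_{i,i'} .
\end{equation}
At a regular point the outputs are locally affine in each of the blocks $a$, $b$, $w$. Hence the corresponding diagonal blocks of $nH$ have the same nonzero eigenvalues as $K_a$, $K_b$, $K_w$, whether or not the loss is zero.

Logarithms are in base two, $C$ and $c$ denote positive absolute constants, and we leave measurability aside as is customary. For $\delta\in(0,1)$ we abbreviate
\[
\eta(t)=\frac{d(1+t)\log n+\log(1/\delta)}{n}.
\]

\subsection{Two Obstacles}

\begin{example}[Memorization, after \citealp{wenb}]\label{ex:mem}
Let the inputs be distinct unit vectors and let $y_i\in\{\pm1\}$. For large $\Lambda$, the affine function $\beta_i(x)=1-\Lambda(1-x_i\cdot x)$ equals $1$ at $x_i$ and is negative at the other inputs and at the origin. So $\sum_iy_i(\beta_i)_+$ is an interpolator. Its gradients at the $n$ inputs are orthogonal with squared norm $3$, so $H$ has $n$ nonzero eigenvalues, all equal to $3/n$. Even for random labels the trace is $3$, while the Frobenius norm, the top eigenvalue and the product of the nonzero eigenvalues tend to zero. However, $\log\det(I+nH)=2n$.
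\end{example}

\begin{example}[Silent neurons]\label{ex:silent}
A neuron that is inactive on the sample adds only zero rows and columns to $H$. For inputs on a circle, such neurons can corrupt the prediction on almost all of each arc between neighboring sample points.
\end{example}

Example~\ref{ex:silent} shows that the spectrum cannot bound $R(f_\theta)$ for every $\theta$ without some qualification. We give three ways around it: prune the network, restrict to test inputs that the Hessian covers, or consider minimizers of a regularized objective.

\section{Determinant Sharpness and Width}

\begin{definition}[Determinant sharpness]
For regular $\theta$, let
\[
D(\theta)=\sum_{i:\lambda_i>0}\log\big(1+n\min\{\lambda_i,4\}\big),\qquad
\Db(\theta)=\sum_{K\in\{K_a,K_b,K_w\}}\log\det(I+K).
\]
At other points, $\Db$ is defined as its lower limit along regular points.
\end{definition}

At an interpolator, $D\le\log\det(I+nH)\le\Db\le3\log\det(I+nH)$, by Fischer's inequality and eigenvalue interlacing. The truncation at $4$ only makes our upper bounds stronger. The quantity $\det(I+nH)$ is the measure $\prod_i(1-\sigma\lambda_i)$ of \citet[Table~1]{tahmasebi} with $\sigma=-n$. It differs from the product of nonzero eigenvalues in their Det-SAM, and Example~\ref{ex:mem} shows that the difference matters.

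A \emph{gated subnetwork} on a set $J$ of neurons is a function
\begin{equation}\label{eq:gated}
g(x)=\sum_{j\in J}\one\{w_j\cdot x+b_j>0\}\,u_j(x),\qquad u_j\text{ affine}.
\end{equation}
For regular $\theta$ it agrees on the sample with an ordinary ReLU network of width $2|J|$, because $\one\{z>0\}u=((z+\epsilon u)_+-z_+)/\epsilon$ when $z\neq0$ and $\epsilon$ is small.

\begin{theorem}[Flat networks are narrow]\label{thm:prune}
Fix any sample and any regular $\theta$ of any width. There are a random set $J$ of neurons and a random gated subnetwork $g_\theta$ on $J$ such that
\[
\E|J|\le4D(\theta),\qquad \E g_\theta(x_i)=f_\theta(x_i)\ \text{ for all }i,\qquad
\E\sum_{i=1}^n\big(g_\theta(x_i)-f_\theta(x_i)\big)^2\le2D(\theta).
\]
In particular, $\E L(g_\theta)\le L(\theta)+D(\theta)/n$.
\end{theorem}

The proof is in Appendix~\ref{app:prune}. The construction does not use the labels and takes polynomially many arithmetic operations. It splits the neurons according to the size of $s_j^\top(I+K_b)^{-1}s_j$. Where this is small, integrality forces the patterns into a space of dimension at most $D$. The other neurons have output weights of total squared norm at most $4D$, so they can be subsampled.

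The converse holds up to a logarithm, as we show in the same appendix.

\begin{proposition}[Narrow networks can be made flat]\label{prop:flat}
Suppose $\|x_i\|\le1$. A network with $k$ neurons and path norm at most $\nu\ge1$ has, at every width $m\ge k$, a parameterization $\theta^*$ that does not depend on the sample and satisfies
\[
\Db(\theta^*)\le k\log(1+4n^2\nu^2)+2 .
\]
It is regular whenever the given network is.
\end{proposition}

The measure $D$ is not invariant under rescaling of the neurons. Since Theorem~\ref{thm:prune} applies to every rescaling, one may always prune the flattest one.

\section{Generalization}

\begin{theorem}[The Hessian spectrum bounds the test error]\label{thm:gen}
For every $P$, with probability at least $1-\delta$, all regular $\theta$ of all widths satisfy
\begin{align*}
\E R([g_\theta])&\le2L(\theta)+C\eta(D(\theta)),\\
\E R([g_\theta])-R(f^*)&\le2\big(L(\theta)-L(f^*)\big)+C\eta(D(\theta)),
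\end{align*}
where the expectation is over the pruning only.\footnote{Theorems~\ref{thm:prune} and~\ref{thm:gen} also hold for networks with an output bias, which is kept as one additional gate that is always open.}
\end{theorem}

The proof is in Appendix~\ref{app:gen}. Together with Proposition~\ref{prop:flat}, it immediately gives the following.

\begin{corollary}\label{cor:teacher}
Suppose $\|x\|\le1$ and $y=f^*(x)$, where $f^*$ is a network with $k$ neurons and path norm at most $\nu\ge1$ that is almost surely regular. Let $m\ge k$. With probability at least $1-\delta$, every width-$m$ interpolator whose $\log\det(I+nH)$ is within $1$ of the infimum satisfies $\E R([g_\theta])\le C\eta(k\log(n\nu))$.
\end{corollary}

This is the parametric rate $\widetilde O(kd/n)$, attained at any width and without knowledge of $k$.

We next consider the network without pruning. Its predictive variance in the linearized Laplace approximation is
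\[
\sigma_\theta^2(x)=\nabla_\theta f_\theta(x)^\top(I+nH)^{-1}\nabla_\theta f_\theta(x),
\]
where the ReLU is given derivative zero at its kink. This can be computed without the label of $x$.

\begin{theorem}[Confident predictions are correct]\label{thm:laplace}
Let $y\in\{\pm1\}$. For every $P$, with probability at least $1-\delta$, all interpolators of all widths satisfy
\[
P\Big(yf_\theta(x)\le0\ \text{ and }\ \sigma_\theta^2(x)\le\frac{c}{d\log n}\Big)\le C\eta\big(\log\det(I+nH)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:laplace}. Thus, apart from a set of the stated probability, every mistake of a flat interpolator is flagged by its variance.

\section{Classification of Sharpness Measures}

We now turn to arbitrary spectral measures. Such a measure is a function $S$ of the nonincreasing sequence $\lambda$ of Hessian eigenvalues at an interpolator, padded with infinitely many zeros. It is \emph{monotone} if $S(\lambda)\le S(\lambda')$ whenever $\lambda\le\lambda'$ entrywise.

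\begin{definition}[Best guarantee of a sharpness measure]
For a level $B$, let
\[
\varepsilon_n(S,B)=\inf_{\mathcal A}\ \sup_P\ \E\ \sup_{\theta}\ R\big(\mathcal A(\text{sample},\theta)\big).
\]
Here $\theta$ ranges over interpolators of any width with $S\le B$, and an empty supremum is zero. The inputs under $P$ lie in the unit ball. The rule $\mathcal A$ is an arbitrary post-processing, and its risk is averaged over its own randomness.
\end{definition}

Since $\mathcal A$ is arbitrary, a lower bound on $\varepsilon_n$ applies to the network itself and to every way of pruning or retraining it.

\begin{theorem}[Classification and optimality]\label{thm:class}\leavevmode
\begin{enumerate}
\item[(i)] Fix $d\ge2$, a monotone $S$ and a level $B$. Then $\varepsilon_n(S,B)=O(n^{-\alpha})$ for some $\alpha>0$ if and only if
\[
\sup_{\lambda:\,S(\lambda)\le B}\ \sum_i\min\{\lambda_i,1\}^p<\infty\qquad\text{for some }p\in(0,1).
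\]
\item[(ii)] Fix $d\ge2$ and $B,p>0$, and let $S=\|\lambda\|_p$. If $p<1$, then $\varepsilon_n$ is $\Omega(n^{p-1})$ and $O(n^{p-1}\log n)$. If $1\le p\le\infty$, then $\liminf_n\varepsilon_n>0$.
\item[(iii)] Let $d\ge3$, $S=\log\det(I+nH)$ and $C\log n\le B\le n/d$. Then
\[
\frac{c\,dB}{n\log n}\le\varepsilon_n(S,B)\le\frac{C\,dB\log n}{n}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:class}, and Table~\ref{tab} collects the consequences. Memorization produces many eigenvalues of order $1/n$. A measure detects it only if it charges small eigenvalues more than linearly, and the trace lies exactly on the boundary.

\begin{table}[t]
\centering
\caption{Distribution-free guarantees for two-layer ReLU networks.}\label{tab}
\begin{tabular}{lll}
\toprule
Sharpness measure & Best guarantee $\varepsilon_n$ at level $B$ & Source\\
\midrule
$\lambda_1$,\quad $\|H\|_F$,\quad $\tr H$ & does not tend to zero & Theorem~\ref{thm:class}(ii)\\
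Product of nonzero eigenvalues & does not tend to zero & Example~\ref{ex:mem}\\
$\|\lambda\|_p$ with $p<1$ & $\widetilde\Theta(n^{p-1})$ for fixed $d,B$ & Theorem~\ref{thm:class}(ii)\\
$\log\det(I+nH)$ & $\widetilde\Theta(dB/n)$ & Theorem~\ref{thm:class}(iii)\\
\bottomrule
\end{tabular}
\end{table}

\section{Explicit Bias of the Determinant Objective}

For a fixed but arbitrary width, consider the objective
\[
F(\theta)=L(\theta)+\kappa\,\Db(\theta)+\gamma\|\theta\|^2 .
\]
The coefficient $\gamma>0$ may be arbitrarily small and appears in none of our bounds. It only settles the directions that the sample does not see, such as those of Example~\ref{ex:silent}. The function $F$ is lower semicontinuous and coercive, so it has global minimizers.

\begin{theorem}[Local minimizers are narrow]\label{thm:local}
Let $\kappa\ge1/n$ and $\gamma>0$. For every sample and every local minimizer $\theta$ of $F$, the function $f_\theta$ coincides on all of $\R^d$ with a network of width at most $(d+1)\Db(\theta)$. Consequently, for every $P$, with probability at least $1-\delta$, all local minimizers satisfy
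\[
R([f_\theta])\le2L(\theta)+C\eta\big(d\,\Db(\theta)\big).
\]
\end{theorem}

\begin{corollary}\label{cor:noisy}
Suppose $\|x\|\le1$ and $f^*$ is a network with $k$ neurons and path norm at most $\nu\ge1$. The labels may be noisy. Let $m\ge k$, let $\kappa=C_0d^2\log n/n$ for a large absolute constant $C_0$, and let $\gamma>0$ be sufficiently small. With probability at least $1-\delta$, every global minimizer of $F$ satisfies
\[
R([f_\theta])-R(f^*)\le C\,\frac{kd^2\log n\,\log(n\nu)+\log(1/\delta)}{n}.
\]
\end{corollary}

Both proofs are in Appendix~\ref{app:local}. The log-determinant is concave in the masses of the neurons, and at a local minimizer the convexity of the loss must outweigh this concavity. Taking determinants of the resulting matrix inequality bounds the number of neurons.

\section{Frobenius Norm versus Determinant}

\citet{wenb} showed that \emph{some} interpolator of least trace memorizes, while others can generalize. For the Frobenius norm and the top eigenvalue, the targets of Frob-SAM and SAM, \emph{all} flattest interpolators have the memorizing form.

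\begin{theorem}[Convex measures force memorization]\label{thm:frob}
Let $1<p\le\infty$ and $m\ge n$. Call a width-$m$ interpolator flattest if it minimizes $\|\lambda\|_p$.
\begin{enumerate}
\item[(i)] Suppose the inputs are distinct unit vectors and $y_i\in\{\pm1\}$. Flattest interpolators exist, and in each of them every neuron is active on at most one input. They are exactly the networks obtained from a flattest interpolator for the all-ones labels by multiplying by $y_i$ the output weights of the neurons active at $x_i$.
\item[(ii)] Let $x$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $n\le2^{d/4}$ and $m\le dn$. Consider any rule that returns a flattest interpolator and breaks ties without the labels, meaning that the all-ones network in (i) depends only on the inputs. There is a $\{\pm1\}$-valued target, computed by a network whose width and path norm are polynomial in $d$, on which the sign of the returned network has expected error at least $1/2-o(1)$ as $d\to\infty$.
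\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:frob}. By Corollary~\ref{cor:noisy}, the determinant objective learns the same targets at the same widths from polynomially many samples. The choice of sharpness measure can therefore change the sample complexity from exponential to polynomial.

\section{Deeper Networks}

\begin{theorem}[The Hessian at depth three]\label{thm:deep}
Fix a depth of at least three, that is, at least two hidden layers. For every $n$ there is a fully connected ReLU architecture of this depth, with biases in all layers, that has the following property. Every sample of $n$ distinct unit vectors with labels in $\{\pm1\}$ has an interpolator whose Hessian matrix depends only on the fraction of positive labels. Its spectrum is at most $(5,1,0,0,\dots)$ entrywise. For balanced labels, its trace is the least among all interpolators.
\end{theorem}

The proof is in Appendix~\ref{app:deep}. At these interpolators no function of the Hessian, even one that uses eigenvectors, distinguishes a labeling from a random permutation of it. Taking labels that are pure noise shows that for $d\ge2$ the depth-three analogue of $\varepsilon_n(S,B)$ is at least $1/2$, for every monotone $S$ and every $B\ge S(5,1,0,\dots)$.

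\section{Conclusion}

For two-layer ReLU networks, the log-determinant of the Hessian bounds the number of neurons that the network needs. It therefore gives a test error bound that is optimal up to logarithms and free of norms and distributional assumptions. The monotone spectral measures that guarantee a polynomial rate are those that control a power sum with exponent below one, which excludes the trace, the Frobenius norm and the top eigenvalue. At depth three, a distribution-free guarantee needs information beyond the Hessian.

Our results are statistical. We do not show that a gradient method reaches a small value of the determinant objective, and the failure of the trace in the worst case is compatible with its success on particular distributions. Two questions remain: for which distributions the determinant objective can be minimized efficiently, and whether the factor $d+1$ in Theorem~\ref{thm:local} is necessary.

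\appendix

\section{Auxiliary Lemmas}

We use Cauchy interlacing and the determinant inequalities of Hadamard, Fischer and Oppenheim, all of which can be found in \citet{horn}.

\begin{lemma}\label{lem:det}
Let $M\succ0$ have eigenvalues $\mu_1,\dots,\mu_n$, and let $Y\in\R^{n\times N}$ have independent columns. Then
\[
\det(Y^\top MY)\ge\det(Y^\top Y)\prod_{i=1}^n\min\{\mu_i,1\}.
\]
If $Y$ has integer entries, then $\det(Y^\top Y)\ge1$.
\end{lemma}

\begin{proof}
Write $Y=OT$, where $O$ has orthonormal columns and $T$ is square. Then $\det(Y^\top MY)=\det(Y^\top Y)\det(O^\top MO)$. By interlacing, the last factor is at least the product of the $N$ smallest $\mu_i$, which is at least $\prod_i\min\{\mu_i,1\}$. For integer $Y$, the number $\det(Y^\top Y)$ is a positive integer.
\end{proof}

Let $\mathcal G_k$ be the class of all functions of the form \eqref{eq:gated} with at most $k$ terms and arbitrary $w_j,b_j,u_j$. It contains the ReLU networks of width $k$. The next lemma is standard.

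\begin{lemma}\label{lem:unif}
With probability at least $1-\delta$, for all $k\ge0$ and $g\in\mathcal G_k$,
\[
R([g])-R(f^*)\le2\big(L(g)-L(f^*)\big)+C\eta(k)\qquad\text{and}\qquad R([g])\le2L(g)+C\eta(k).
\]
\end{lemma}

\begin{proof}
We use Theorem~11.4 of \citet{gyorfi} with $\epsilon=1/2$ and $\beta=1/n$. It states the following for a class of $[-1,1]$-valued functions whose empirical $L^1$ covering numbers on $n$ points, at radius $1/(40n)$, are at most $\mathcal N$. For any $\alpha>0$, outside an event of probability $14\mathcal Ne^{-\alpha n/2568}$, every $f$ in the class satisfies $R(f)-R(f^*)\le2(L(f)-L(f^*))+\alpha+1/n$.

By Sauer's lemma, $k$ gates have at most $(n+1)^{k(d+1)}$ joint patterns on $n$ points. Once these are fixed, the value vectors of $g$ lie in a linear space of dimension at most $r=k(d+1)$, so their clipped versions have pseudo-dimension at most $r$. A $[-1,1]$-valued class of pseudo-dimension $r$ has $L^1$ covering number at most $e(r+1)(4e/\epsilon)^r$ at radius $\epsilon$ \citep{haussler}. Hence $\log\mathcal N\le Ckd\log n$ for the clipped class.

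The first inequality follows from a union bound with failure probabilities $\delta2^{-k-2}$, together with $L([g])\le L(g)$. By the multiplicative Chernoff bound, $R(f^*)\le2L(f^*)+C\log(2/\delta)/n$ with probability at least $1-\delta/2$. Adding this to the first inequality gives the second.
\end{proof}

\section{Proofs of Theorem~\ref{thm:prune} and Proposition~\ref{prop:flat}}\label{app:prune}

\begin{proof}[Proof of Theorem~\ref{thm:prune}]
The $i$th largest eigenvalue of a principal submatrix of $nH$ is at most $n\lambda_i$. Hence, for both $K=K_a$ and $K=K_b$, the eigenvalues $\mu_i(K)$ satisfy
\begin{equation}\label{eq:hyp}
\sum_i\log\big(1+\min\{\mu_i(K),4n\}\big)\le D .
\end{equation}
The rest of the proof uses only \eqref{eq:hyp}, and does not need regularity. Since $\mu/(1+\mu)\le\log(1+\min\{\mu,4n\})$ for $\mu\ge0$, we also have
\begin{equation}\label{eq:eff}
\tr\big(K(I+K)^{-1}\big)\le D\qquad\text{for }K=K_a,K_b .
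\end{equation}
We identify functions with their vectors of values on the sample, so that $f_\theta=\sum_ja_jh_j$. Let $V_J\subseteq\R^n$ be the linear space of gated subnetworks on $J$. It contains $h_j$ for each $j\in J$. Call neuron $j$ \emph{heavy} if $s_j^\top(I+K_b)^{-1}s_j\le1/4$, and \emph{light} otherwise.

\medskip\noindent\textbf{Step 1: heavy neurons need at most $D$ gates.}
Let $J_1$ index a basis of the span of the heavy patterns, chosen among them, and let $Y$ have these patterns as columns. Put $M=(I+K_b)^{-1}+I/(4n)$. Since $\|s_j\|^2\le n$, the diagonal entries of $Y^\top MY$ are at most $1/2$. Each eigenvalue of $M$ has the form
\[
\frac1{1+\mu}+\frac1{4n}\ \ge\ \frac1{1+\min\{\mu,4n\}},
\]
where $\mu$ is the corresponding eigenvalue of $K_b$. Hadamard's inequality, Lemma~\ref{lem:det} and \eqref{eq:hyp} give
\[
2^{-|J_1|}\ge\det(Y^\top MY)\ge2^{-D}.
\]
Thus $|J_1|\le D$. If $j$ is heavy, write $s_j=\sum_{l\in J_1}c_ls_l$ and $z_j=(w_j\cdot x_i+b_j)_i$. Then $h_j=s_j\circ z_j=\sum_{l\in J_1}s_l\circ(c_lz_j)\in V_{J_1}$.

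\medskip\noindent\textbf{Step 2: light neurons have small output weights.}
By \eqref{eq:eff},
\begin{equation}\label{eq:light}
\sum_{j\text{ light}}a_j^2\le4\sum_ja_j^2s_j^\top(I+K_b)^{-1}s_j=4\tr\big(K_b(I+K_b)^{-1}\big)\le4D .
\end{equation}

\medskip\noindent\textbf{Step 3: a few activation vectors nearly span the others.}
Let $G=(h_j\cdot h_l)_{j,l\le m}$, with principal submatrices $G_T$. Draw $J_2$ from the determinantal distribution $\Pr(J_2=T)=\det G_T/\det(I+G)$, which can be sampled in polynomial time \citep{kulesza}. Differentiating $\sum_Tt^{|T|}\det G_T=\det(I+tG)$ at $t=1$ gives $\E|J_2|=\tr(G(I+G)^{-1})$. This is at most $D$, because $G$ and $K_a$ have the same nonzero eigenvalues.

For $j\notin T$ we have $\det G_{T\cup\{j\}}=\det G_T\cdot\dist(h_j,\spn\{h_l:l\in T\})^2$. Summing over $T$ and $j$ counts each set $T'$ exactly $|T'|$ times, so
\[
\E\sum_j\dist\big(h_j,\spn\{h_l:l\in J_2\}\big)^2=\E|J_2|\le D .
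\]
Let $\Pi$ be the orthogonal projection onto $V_{J_1\cup J_2}$, and let $r_j=h_j-\Pi h_j$. Then $\E\sum_j\|r_j\|^2\le D$, and $r_j=0$ for heavy $j$. By \eqref{eq:light} and the Cauchy--Schwarz inequality, $Z=\sum_j|a_j|\,\|r_j\|$ satisfies $\E Z\le2D$.

\medskip\noindent\textbf{Step 4: subsample the residuals.}
Given $J_2$, put each $j$ in $J_3$ independently with probability $p_j=\min\{1,|a_j|\,\|r_j\|\}$. Let $J=J_1\cup J_2\cup J_3$, and let $g_\theta$ be any gated subnetwork on $J$ with value vector
\[
\Pi f_\theta+\sum_{j\in J_3}\frac{a_j}{p_j}r_j\ \in V_J .
\]
Since $f_\theta=\Pi f_\theta+\sum_ja_jr_j$, this vector has conditional mean $f_\theta$, and
\[
\E\big[\|g_\theta-f_\theta\|^2\mid J_2\big]=\sum_{j:\,0<p_j<1}\Big(\frac1{p_j}-1\Big)a_j^2\|r_j\|^2\le Z .
\]
Also $\E[|J_3|\mid J_2]\le Z$. Hence $\E\|g_\theta-f_\theta\|^2\le2D$ and $\E|J|\le D+D+2D$. Unbiasedness gives $\E L(g_\theta)=L(\theta)+\E\|g_\theta-f_\theta\|^2/(2n)$, which proves the last claim.
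\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Let $\nu_j=|a_j|\,\|(w_j,b_j)\|$. Rescale each neuron with $\nu_j>0$ so that $a_j^2=\nu_j/(2n\nu)$ and $\|(w_j,b_j)\|^2=2n\nu\nu_j$. Set all other neurons to $(a,w,b)=(0,0,-1)$. The function is unchanged. Whatever the patterns are, $\tr K_b+\tr K_w\le2n\sum_ja_j^2\le1$, so these two blocks contribute at most $1/\ln2\le2$ to $\Db$. The matrix $K_a$ has rank at most $k$ and trace at most $2n\sum_j2n\nu\nu_j\le4n^2\nu^2$, so it contributes at most $k\log(1+4n^2\nu^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gen}}\label{app:gen}

The event of Lemma~\ref{lem:unif} does not depend on $\theta$. On it, both inequalities of the lemma hold for every realization of $g_\theta$, with $k=|J|$. Average over the pruning and apply Theorem~\ref{thm:prune}. Since $\eta$ is affine and increasing, $\E\eta(|J|)\le\eta(4D)\le4\eta(D)$. Moreover, $\E L(g_\theta)\le L(\theta)+D/n\le L(\theta)+\eta(D)$. \qed

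\section{Proof of Theorem~\ref{thm:laplace}}\label{app:laplace}

Let $\tau=c/(d\log n)$. Call $(x,y)$ \emph{bad} for $\theta$ if $yf_\theta(x)\le0$ and $\sigma_\theta^2(x)\le\tau$. Fix an integer $B\ge1$, and put $q=\lceil B/\tau+8\ln(2^{B+1}/\delta)\rceil$. Let $\mathcal E_B$ be the event that some interpolator with $\log\det(I+nH)\le B$ has a bad set of probability at least $2q/n$. Since $2q/n\le C\eta(B)$, it suffices to show $\Pr(\mathcal E_B)\le\delta2^{-B}$.

Suppose $\mathcal E_B$ occurs with witness $\theta$, and draw an independent second sample of size $n$. By Chebyshev's inequality and $q\ge8$, with probability at least $1/2$ it contains $q$ bad points, with inputs $x'_1,\dots,x'_q$. Let
\[
A=nH+\sum_{l=1}^q\nabla_\theta f_\theta(x'_l)\nabla_\theta f_\theta(x'_l)^\top .
\]
Adding the rank-one terms one at a time gives
\[
\log\det(I+A)\le B+\sum_l\log\big(1+\sigma_\theta^2(x'_l)\big)\le B+2q\tau\le3q\tau .
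\]
Form $K_a$ and $K_b$ on the $n+q$ inputs. They have the same nonzero eigenvalues as principal submatrices of $A$, so they satisfy \eqref{eq:hyp} for this enlarged sample with $D=3q\tau$. The proof of Theorem~\ref{thm:prune} therefore yields a realization $g\in\mathcal G_k$, where $k=\lfloor18q\tau\rfloor$, with $\|g-f_\theta\|^2\le18q\tau$ on these inputs. For small $c$, at most $72q\tau\le q/10$ of them have $|g-f_\theta|\ge1/2$. Thus the following event occurs:
\begin{quote}
$\mathcal E'$: for some $g\in\mathcal G_k$, the set $\{(x,y):yg(x)\le1/2\}$ contains at most $q/10$ points of the first sample and at least $9q/10$ points of the second.
\end{quote}
This shows $\Pr(\mathcal E_B)\le2\Pr(\mathcal E')$.

Now swap the $i$th points of the two samples independently with probability $1/2$, which preserves their joint law, and condition on the points before the swaps. A fixed subset of $r$ of the $2n$ points can witness $\mathcal E'$ only if $r\ge0.9q$ and the difference of its two counts is at least $0.8r$. By Hoeffding's inequality, this has probability at most $e^{-0.32r}\le e^{-q/4}$. Apply Sauer's lemma first to the gates and then to the coefficients of the $u_j$. It shows that $\mathcal G_k$ induces at most $(2n+1)^{3k(d+1)}$ subsets, which is at most $e^{q/8}$ for small $c$. Hence $\Pr(\mathcal E_B)\le2e^{-q/8}\le\delta2^{-B}$. \qed

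\section{Proof of Theorem~\ref{thm:class}}\label{app:class}

\noindent\textbf{Upper bounds.}
Take $\mathcal A=[g_\theta]$ and integrate the tail bound of Theorem~\ref{thm:gen}. If $D\le D_0$ whenever $S\le B$, we obtain $\varepsilon_n\le Cd(1+D_0)\log n/n$. This proves the upper bound in (iii). For $0<p<1$, the inequality $\ln(1+t)\le t^p/p$ gives
\[
D\le\frac6p\,n^p\sum_i\min\{\lambda_i,1\}^p .
\]
This proves sufficiency in (i) and the upper bound in (ii).

\medskip\noindent\textbf{Lower bounds in (i) and (ii).}
Let $N(t)$ be the supremum of $\#\{i:\lambda_i\ge t\}$ over all $\lambda$ with $S(\lambda)\le B$. We claim that
\begin{equation}\label{eq:lower}
\varepsilon_n(S,B)\ge\frac{k}{11n},\qquad\text{where }k=\min\{n,N(3/n)\}.
\end{equation}
We may assume $k\ge1$. With probability $k/(4n)$, let $x$ be uniform on a unit circle and let $y$ be an independent uniform sign. Otherwise let $(x,y)=(0,0)$. Every predictor has risk at least $k/(8n)$.

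By Markov's inequality, with probability at least $3/4$ at most $k$ inputs lie on the circle, and almost surely they are distinct. Memorize them as in Example~\ref{ex:mem}, using one inactive neuron if there are none. This network vanishes at the origin, so it is an interpolator. It has at most $k$ nonzero eigenvalues, all equal to $3/n$, so $S\le B$ by monotonicity. Hence $\varepsilon_n\ge3k/(32n)$, which proves \eqref{eq:lower}.

For $S=\|\lambda\|_p$ with $p\le1$, we have $N(3/n)=\lfloor(Bn/3)^p\rfloor$. For $p\ge1$, we have $N(3/n)\ge\lfloor Bn/3\rfloor$. This completes (ii).

For necessity in (i), suppose $\varepsilon_n=O(n^{-\alpha})$, where we may take $\alpha<1$. By \eqref{eq:lower}, $N(3/n)=O(n^{1-\alpha})$ for all large $n$. Since $N$ is nonincreasing, $N(t)=O(t^{\alpha-1})$ on $(0,1]$. For $p\in(1-\alpha,1)$ and $S(\lambda)\le B$, it follows that
\[
\sum_i\min\{\lambda_i,1\}^p\le\int_0^1pt^{p-1}N(t)\,dt<\infty .
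\]

\medskip\noindent\textbf{Lower bound in (iii).}
Let $k=\lfloor B/(C\log n)\rfloor\ge1$, so that $kd\le n$. Let $o_1,\dots,o_k$ be equally spaced unit vectors in $\R^2$, and let $e_1,\dots,e_{d-2}$ be the standard basis of $\R^{d-2}$. Give each point $(o_j,e_l)/\sqrt2$ mass $1/(2n)$ and a fixed label $y_{jl}\in\{0,1\}$. Put the remaining mass at the origin, with label $0$. Writing $x=(x',x'')\in\R^2\times\R^{d-2}$, let
\[
z_j(x)=k^2\big(\sqrt2\,o_j\cdot x'-1\big)+\sqrt2\sum_l(2y_{jl}-1)x''_l .
\]
Then $z_j=2y_{jl}-1$ at $(o_j,e_l)/\sqrt2$. It is negative at all other support points, since $1-\cos(2\pi/k)\ge8/k^2$ for $k\ge2$. Thus $\sum_j(z_j)_+$ fits every label, is regular, and has path norm at most $4n^3$. By Proposition~\ref{prop:flat}, it has a parameterization with $\log\det(I+nH)\le Ck\log n\le B$.

Draw the $y_{jl}$ independently and uniformly. Give $\mathcal A$ the network built in this way with all unobserved labels replaced by zero. It is an admissible interpolator and depends only on the sample. Each of the $k(d-2)$ points is unobserved with probability at least $1/2$, and then contributes at least $\frac1{2n}\cdot\frac18$ to the expected risk. Hence $\varepsilon_n\ge k(d-2)/(32n)\ge c\,dB/(n\log n)$. \qed

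\section{Proofs of Theorem~\ref{thm:local} and Corollary~\ref{cor:noisy}}\label{app:local}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\textbf{Step 1: fixing the patterns.}
Write $v_j=(w_j,b_j)$, and let $X$ have rows $(x_i,1)$. For each pattern $s$ of a regular neuron, the closure of the set of regular $v$ with that pattern is the convex cone
\[
\mathcal C(s)=\{v:(2s(i)-1)(Xv)_i\ge0\text{ for all }i\}.
\]
On this cone $(Xv)_+=s\circ Xv$. There are finitely many patterns, so $\Db(\theta)$ is the minimum of $\sum_K\log\det(I+K)$ over all choices of $s_j$ with $v_j\in\mathcal C(s_j)$, where the matrices are given by \eqref{eq:K}.

Fix a minimizing choice at the local minimizer $\theta$, and let $F_s$ be the objective with these patterns frozen. On $\prod_j(\R\times\mathcal C(s_j))$ we have $F\le F_s$, with equality at $\theta$. So $\theta$ is a local minimizer of the smooth function $F_s$ on this set.

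\medskip\noindent\textbf{Step 2: the second-order condition.}
Multiply $(a_j,v_j)$ by $\sqrt{1+t_j}$, which keeps it in its cone. The outputs, the three matrices in \eqref{eq:K} and $\|\theta\|^2$ are all affine in $t$. If a nonzero neuron had $a_jh_j=0$, a small $t_j<0$ would preserve $L$, would not increase the determinants, and would decrease $\|\theta\|^2$. So every neuron is either zero or has $a_jh_j\ne0$. We discard the zero ones.

The second derivative of $\ln\det(I+K+\epsilon\Delta)$ at $\epsilon=0$ is $-\|(I+K)^{-1/2}\Delta(I+K)^{-1/2}\|_F^2$. Put
\[
\tilde h_j=(I+K_a)^{-1/2}h_j,\qquad \tilde s_j=a_j(I+K_b)^{-1/2}s_j .
\]
The Hessian of $F_s$ in $t$ is positive semidefinite at $t=0$. Dropping the concave term that comes from $K_w$ and using $n\kappa/\ln2\ge1$, we obtain, for all $t$,
\begin{equation}\label{eq:second}
\Big\|\sum_jt_ja_jh_j\Big\|^2\ \ge\ \Big\|\sum_jt_j\tilde h_j\tilde h_j^\top\Big\|_F^2+\Big\|\sum_jt_j\tilde s_j\tilde s_j^\top\Big\|_F^2 .
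\end{equation}

\medskip\noindent\textbf{Step 3: the patterns span at most $\Db$ dimensions.}
Choose $N$ neurons whose patterns form a basis of the span of all patterns. Let $A$, $U$, $W$ be the $N\times N$ Gram matrices of their vectors $a_jh_j$, $\tilde h_j$, $\tilde s_j$, respectively. Restricted to these neurons, \eqref{eq:second} reads
\[
A\succeq U\circ U+W\circ W .
\]
We have $W\succ0$, hence $W\circ W\succ0$ and $A\succ0$. So these $h_j$ are independent, and $U\succ0$.

For positive definite $Q,Q'$ of order $N$, simultaneous diagonalization and the AM--GM inequality give $\det(Q+Q')\ge2^N\sqrt{\det Q\det Q'}$. Oppenheim's inequality gives $\det(Q\circ Q)\ge(\det Q)^2$. Therefore
\[
\det A\ge2^N\det U\det W .
\]
By Lemma~\ref{lem:det}, with products taken over the chosen neurons,
\[
\det U\ge\frac{\det A}{\det(I+K_a)\prod_ja_j^2},\qquad \det W\ge\frac{\prod_ja_j^2}{\det(I+K_b)} .
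\]
The second bound uses the integrality of the patterns. Combining the three inequalities and cancelling $\det A$ gives $2^N\le\det(I+K_a)\det(I+K_b)$, so $N\le\Db(\theta)$. Since $h_j=s_j\circ Xv_j$, the span of all the activation vectors has dimension at most $(d+1)N$.

\medskip\noindent\textbf{Step 4: all other neurons are copies.}
Let $\{h_j:j\in J\}$ be a basis of that span. Take $l\notin J$ and write $h_l=\sum_{j\in J}c_jh_j$. Set $t_l=1/a_l$, set $t_j=-c_j/a_j$ for $j\in J$, and set the other coordinates to zero. The left side of \eqref{eq:second} vanishes, so both terms on the right vanish:
\[
\frac1{a_l}\sum_{j,j'\in J}c_jc_{j'}h_jh_{j'}^\top=\sum_{j\in J}\frac{c_j}{a_j}h_jh_j^\top,\qquad
a_ls_ls_l^\top=\sum_{j\in J}c_ja_js_js_j^\top .
\]
The matrices $h_jh_{j'}^\top$ are linearly independent, so $c_jc_{j'}=0$ for $j\ne j'$. Thus $h_l=c_jh_j$ for a single $j$, and $c_j>0$ because both vectors are nonnegative and nonzero. The second identity then gives $s_l=s_j$.

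Moving $v_j$ within the convex set $\{v\in\mathcal C(s_j):s_j\circ Xv=h_j\}$ changes only the term $\gamma\|v_j\|^2$ of $F_s$. So $v_j$ is the unique point of least norm in this set. The same holds for $v_l$, whose set is $c_j$ times that of $v_j$. Hence $v_l=c_jv_j$, and the two neurons merge into one on all of $\R^d$. This leaves $|J|\le(d+1)\Db(\theta)$ neurons. The risk bound follows from Lemma~\ref{lem:unif}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noisy}]
Let $\theta^*$ be the parameterization of $f^*$ given by Proposition~\ref{prop:flat}, and take $\gamma\le\kappa/\|\theta^*\|^2$. A global minimizer satisfies $F(\theta)\le F(\theta^*)$, so
\[
L(\theta)-L(f^*)\le\kappa\big(\Db(\theta^*)+1-\Db(\theta)\big).
\]
By Theorem~\ref{thm:local} and the first inequality of Lemma~\ref{lem:unif},
\[
R([f_\theta])-R(f^*)\le2\kappa\big(\Db(\theta^*)+1\big)+\Big(\frac{Cd(d+1)\log n}{n}-2\kappa\Big)\Db(\theta)+C\eta(0).
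\]
The middle term is nonpositive for large $C_0$, and $\Db(\theta^*)\le Ck\log(n\nu)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:frob}}\label{app:frob}

\noindent\textbf{Part (i).}
At an interpolator, $nH$ has the same nonzero eigenvalues as $K=K_a+K_b+K_w$, where
\[
K_{ii'}=\sum_j\Big(h_j(i)h_j(i')+a_j^2s_j(i)s_j(i')(1+x_i\cdot x_{i'})\Big).
\]
By the AM--GM inequality, $K_{ii}\ge2\sqrt2\sum_j|a_j|h_j(i)\ge2\sqrt2\,|y_i|=2\sqrt2$. By the power mean inequality, the $\ell_p$ norm of the $n$ eigenvalues of $K$ is at least $2\sqrt2\,n^{1/p}$. Since $p>1$, equality holds if and only if $K=2\sqrt2\,I$. The network $\sum_i2^{-1/4}y_i(2^{1/4}\beta_i)_+$, padded with inactive neurons, attains this value.

So the flattest interpolators are exactly those with $K=2\sqrt2\,I$. Every term of $K_{ii'}$ is nonnegative, so $K_{ii'}=0$ forces $h_j(i)h_j(i')=0$ for all $j$. No neuron is therefore active on two inputs. Changing the signs of the output weights of the neurons active at $x_i$ negates the $i$th output, and preserves the other outputs and $K$. This gives the stated correspondence.

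\medskip\noindent\textbf{Part (ii).}
Draw $\omega$ uniformly from $\{1,\dots,d^4\}^d$, and draw independent uniform signs $\xi(0),\dots,\xi(d^5)$. Let $u(x)=\sum_l\omega_l(1+\sqrt d\,x^{(l)})/2$, where $x^{(l)}$ is the $l$th coordinate. This affine function takes values in $\{0,\dots,d^5\}$ on the cube. The target $\xi(u(x))$ equals
\[
\xi(0)+3\sum_{t=1}^{d^5}\big(\xi(t)-\xi(t-1)\big)\Big(\big(u(x)-t+\tfrac23\big)_+-\big(u(x)-t+\tfrac13\big)_+\Big),
\]
a network of width $2d^5+1$ and polynomial path norm. For distinct cube points $x,x'$, we have $\Pr_\omega(u(x)=u(x'))\le d^{-4}$.

With probability $1-o(1)$, the $n$ inputs and the test input $x$ are all distinct. Halfspaces cut out at most $2^{(d+1)^2}$ subsets of the cube. A subset of mass at least $\epsilon$ contains at most one training input with probability at most $n(1-\epsilon)^{n-1}$. By a union bound, with probability $1-o(1)$ every halfspace containing at most one training input has mass at most $Cd^2/n$.

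Let $\mathcal I(x)$ be the set of indices $i$ such that some neuron is active at both $x$ and $x_i$. By (i), on the event just described, $\E_x|\mathcal I(x)|\le Cd^2m/n\le Cd^3$. The set $\mathcal I(x)$ does not depend on $(\omega,\xi)$. So with probability $1-o(1)$ we have $u(x)\ne u(x_i)$ for every $i\in\mathcal I(x)$. The output at $x$ depends on the labels only through $(y_i)_{i\in\mathcal I(x)}$. Given the inputs, $x$ and $\omega$, it is then independent of $\xi(u(x))$. The error averaged over targets is thus at least $1/2-o(1)$, and some target attains this average. \qed

\section{Proof of Theorem~\ref{thm:deep}}\label{app:deep}

Use $n$ neurons in the first hidden layer and one in the second. The $j$th first-layer preactivation $z_j$ is the function $\beta_j$ of Example~\ref{ex:mem} if $y_j=-1$, and the constant $-1$ otherwise. Consider
\[
f(x)=b_0+a\Big(b+\sum_jV_j\,(z_j(x))_+\Big)_+\qquad\text{at}\quad b_0=-1,\quad a=b=\sqrt2,\quad V_j=-2 .
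\]
At an input with label $+1$, the whole first layer is inactive and $f=1$. The gradient there is the vector $v$ with entries $(1,\sqrt2,\sqrt2)$ in the coordinates $(b_0,a,b)$ and zeros elsewhere. At an input with label $-1$, the second-layer preactivation is $\sqrt2-2<0$ and $f=-1$. The gradient there is the coordinate vector $e$ of $b_0$. No preactivation vanishes on the sample. If $\pi$ is the fraction of positive labels, then
\[
H=\pi\,vv^\top+(1-\pi)\,ee^\top .
\]
This matrix has rank at most two, with $\lambda_1\le5$ and $\lambda_2\le1$.

For greater depth, prepend layers of width $d$ that carry $x+(2,\dots,2)$ forward unchanged, and undo the shift in the biases of the $z_j$. Since $f$ is locally constant in $x$ near each training input, the gradients with respect to the new parameters vanish.

For $\pi=1/2$ the trace is $3$. Consider any other interpolator, with output bias $b_0$, output weights $a_j$ and last hidden activations $h_j$. The derivatives with respect to $b_0$, the $a_j$ and the last hidden biases give
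\[
\|\nabla f(x_i)\|^2\ge1+\sum_{j\text{ active at }x_i}\big(h_j(i)^2+a_j^2\big)\ge1+2|y_i-b_0| .
\]
Averaging over balanced labels gives $\tr H\ge1+|1-b_0|+|1+b_0|\ge3$. \qed

\end{document}
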